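# Convergence of R-SPLINE to Local Minima: A Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

We consider the almost-sure convergence theorem of Wang, Pasupathy, and Schmeiser [2013] for R-SPLINE, an algorithm for integer-ordered simulation optimization. Read literally, the theorem is false. We prove its conclusion, for every enumerable neighborhood and every initial solution, under the original assumptions and three conditions that make precise what the original proof takes for granted: each warm start is compared with the initial solution, the summable error bound is uniform over inferior solutions, and the oracle budget outgrows the sample size. Examples show that none of the three can be deleted. The proof looks at a single iteration, and consists of one deterministic lemma and one probability estimate. Under the budget condition, the same lemma gives convergence of the unmodified algorithm on finite feasible regions, at an exponential rate when the estimation errors have exponential tails.

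Categories and Subject Descriptors: G.1.6 [**Numerical Analysis**]: Optimization; G.3 [**Probability and Statistics**]: *Probabilistic algorithms*; I.6.1 [**Simulation and Modeling**]: Simulation Theory

General Terms: Algorithms, Theory

## 1. INTRODUCTION

We consider the problem of locally minimizing a function $g$ on a subset of the integer lattice when $g$ can only be estimated by simulation. R-SPLINE, due to Wang, Pasupathy, and Schmeiser [2013] (henceforth WPS), runs a local search on a sequence of increasingly accurate estimates of $g$, starting each search where the previous one ended. The main result of WPS, their Theorem 5.4, states that with probability one all but finitely many iterates are local minimizers of $g$.

Our aim is a simpler proof. The theorem cannot be proved exactly as printed, because it has counterexamples. Its original proof relies on three premises that the algorithm listing and the stated assumptions do not supply. Table I shows each premise and the explicit condition that we use in its place. With these conditions we obtain the full conclusion, including unbounded feasible regions, tied objective values, and biased estimators.

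**Table I. Three Conditions Behind the Convergence Theorem**

| Premise used in WPS | Explicit condition here | Failure without it |
|---|---|---|
| Every iterate is estimated to be no worse than the initial solution $x_0$ (proof of Theorem 5.4) | Each iteration starts from the better of its warm start and $x_0$ | Example 5.1 |
| One bound $q_k$ serves for varying points $y_k$ (proof of Lemma 5.3) | In Assumption 2, $q_k$ does not depend on $y$ | Example 5.2 |
| The search solves each sample-path problem (proof of Theorem 5.4) | The ratio of budget to sample size tends to infinity | Example 5.3 |

### 1.1. Competing Proofs

The proof in WPS has four stages. It confines the random level sets of the estimates to a fixed finite set (their Lemma 5.3), shows that the estimates eventually order that set correctly, deduces that the true objective values eventually decrease across iterations, and appeals to finite descent.

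We keep the second stage, which is standard in discrete sample-average approximation [Kleywegt et al. 2002], and we count descent steps only within one iteration. The first stage is unnecessary, and the lemma behind it is false (Example 5.4). In place of a whole random level set we control one random point, the warm start. This is easy because the warm start is independent of the current sample.

Later work treats other settings. Nagaraj and Pasupathy [2013] adapt R-SPLINE to stochastic constraints, and Cooper et al. [2020] treat two objectives. Ragavan et al. [2022] analyze an adaptive-sampling line search through an almost-supermartingale argument. We know of no simpler proof for R-SPLINE itself, although our detailed comparison is with WPS only.

The finite-level-set assumption follows Hong and Nelson [2006]. As we recall, the algorithms of Cooper et al. [2020] also retain $x_0$ as a candidate in every iteration and let budgets grow faster than sample sizes. We claim no novelty for either device.

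### 1.2. Contributions

(i) We prove the convergence theorem under the WPS assumptions and the conditions of Table I (Theorem 4.2). No lemma of WPS is used, and the only outside result needed is the first Borel–Cantelli lemma.

(ii) For the unmodified algorithm, assuming finite level sets and the budget condition, we show that escape to infinity is almost surely the only way to fail (Theorem 4.3). With a finite feasible region and exponential error tails, we also recover the exponential rate (Theorem 4.4).

(iii) We show that Theorem 4.2 becomes false if any one condition in Table I is deleted.

### 1.3. Organization

Sections 2 and 3 describe the problem and the algorithm. Section 4 contains the proofs, Section 5 the counterexamples, and Section 6 some concluding remarks.

### 1.4. Notation and Terminology

(i) Distances and $\|\cdot\|$ refer to the maximum norm unless stated otherwise. (ii) The cardinality of $S$ is $|S|$. (iii) We abbreviate "with probability one" by wp1 and "infinitely often" by i.o. (iv) The first Borel–Cantelli lemma states that $\sum_k \Pr\{A_k\}<\infty$ implies $\Pr\{A_k \text{ i.o.}\}=0$.

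## 2. PROBLEM STATEMENT

Let $\mathbb X\subseteq\mathbb Z^d$ and $g:\mathbb X\to\mathbb R$. Iteration $k$ uses a sample size $m_k$ and sees an estimate $\hat g_k:\mathbb X\to\mathbb R$, written $\hat g_{m_k}$ in WPS. Two standing hypotheses of WPS hold throughout.

- *Consistency.* For each $x\in\mathbb X$, $\hat g_k(x)\to g(x)$ wp1 as $k\to\infty$.
- *Fresh samples.* The function $\hat g_k$ is independent of all earlier iterations.

The estimates may be biased, and their values at different points may be arbitrarily dependent.

A *neighborhood* is given by a set $N(0)\subseteq\mathbb Z^d$ containing the origin, with $N(x)=x+N(0)$. Since the algorithm enumerates $N(x)\cap\mathbb X$, this set is taken to be finite for each $x\in\mathbb X$. The set of *$N$-local minimizers* of $g$ is
$$\mathbb M^*(N)=\{x\in\mathbb X: g(x)\le g(y)\text{ for all }y\in N(x)\cap\mathbb X\}.$$

## 3. R-SPLINE OVERVIEW

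### 3.1. R-SPLINE

Set $X_0^*=x_0\in\mathbb X$. Iteration $k$ applies the routine SPLINE to $\hat g_k$, with a budget of $b_k$ oracle calls, and returns $X_k^*$. We distinguish two versions.

- *Unmodified R-SPLINE* (Algorithm 1 of WPS) starts SPLINE at $X_{k-1}^*$.
- *Safeguarded R-SPLINE* starts it at $X_{k-1}^*$ if $\hat g_k(X_{k-1}^*)\le\hat g_k(x_0)$, and at $x_0$ otherwise.

The safeguard costs one extra evaluation. It delivers the inequality $\hat g_k(X_k^*)\le\hat g_k(x_0)$ that the original proof uses.

### 3.2. SPLINE

We restate Algorithms 2–4 of WPS in the form that we need. SPLINE holds an *incumbent* $u$, initially its starting point, and acts through *probes*. A probe evaluates $\hat g_k$ at the feasible points of some set, at a charge of $m_k$ calls per point. If the best of these points is strictly better than $u$, the incumbent *moves* there. Probes are of three kinds.

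- A *simplex probe* examines the $d+1$ vertices of a random lattice simplex touching $u$, all within distance 1 of $u$. If they are feasible and the interpolated gradient is nonzero, it supplies a direction $v$ of Euclidean length one.
- A *line search* begins at the incumbent $a$ left by the simplex probe. Its $i$th probe examines the lattice point nearest to $a+2^iv$. The search ends at the first probe that makes no move. (In reading Step 15 of their Algorithm 4, we count a probe rounded back onto the incumbent as making no move.)
- A *neighborhood probe* examines $N(u)$.

The subroutine SPLI performs a simplex probe and then, if it has a direction, a line search. It repeats this pair only if the line search made at least two moves. SPLINE alternates SPLI with a neighborhood probe, and stops when the latter makes no move.

The budget can cut this process short. A simplex or line probe that takes SPLI's charge above $b_k$ is followed by no further line probes in that call of SPLI. SPLINE *times out* if its total charge exceeds $b_k$ after a neighborhood probe.

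Three properties follow.

**Descent.** *Each move strictly lowers $\hat g_k$, and a call that does not time out returns an $N$-local minimizer of $\hat g_k$.* This is the move rule together with the stopping rule.

**Locality.** *Each probed point lies in $N(u)$ or within distance 2 of $2u-a$, where $u$ is the current incumbent and $a$ is $u$ or an earlier incumbent of the same call.* For a simplex probe or a first line probe, take $a=u$. At the $i$th line probe with $i\ge2$, the incumbent $u$ is within $1/2$ of $a+2^{i-1}v$, so the probed point is within $3/2$ of $2u-a$.

**Economy.** *A call with $j$ moves makes at most $4(j+1)$ probes.* The longest possible run without a move is the last probe of a line search, a simplex probe, a first line probe, and a neighborhood probe. That run ends the call.

## 4. R-SPLINE—ASYMPTOTIC BEHAVIOR

The first two assumptions are those of WPS. The second is stated with its bound uniform in $y$, which is how WPS apply it.

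*Assumption 1.* Each $x\in\mathbb X$ has a $\delta>0$ for which $S(x,\delta)=\{y\in\mathbb X:g(y)\le g(x)+\delta\}$ is finite.

*Assumption 2.* For each $x\in\mathbb X$, with $\delta$ as in Assumption 1, there is a summable sequence $\{q_k\}$ such that $\Pr\{\hat g_k(y)\le\hat g_k(x)\}\le q_k$ for all $k$ and all $y\in\mathbb X\setminus S(x,\delta)$.

The third assumption strengthens the WPS requirement $b_k\to\infty$. It says that the number of *points* SPLINE may evaluate tends to infinity.

*Assumption 3.* $b_k/m_k\to\infty$.

Given a finite level set $S=\{x\in\mathbb X:g(x)\le c\}$, let $F$ be the set of feasible points that lie in $N(u)$ or within distance 2 of $2u-a$ for some $u,a\in S$. Then $F$ is finite, nonrandom, and contains $S$. Say that $\hat g_k$ *ranks $F$ correctly* if
$$g(x)<g(y)\implies\hat g_k(x)<\hat g_k(y)\qquad\text{for all }x,y\in F.$$
Only finitely many pairs are involved, so by consistency this holds for all large $k$, wp1.

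**LEMMA 4.1.** *If iteration $k$ starts in $S$, $\hat g_k$ ranks $F$ correctly, and $b_k\ge4|S|(d+|F|)m_k$, then $X_k^*\in S\cap\mathbb M^*(N)$.*

PROOF. As long as the incumbents stay in $S$, Locality keeps the probed points in $F$. A move from $u$ to $y$ has $\hat g_k(y)<\hat g_k(u)$, so correct ranking gives $g(y)\le g(u)$, and hence $y\in S$. Thus the incumbent never leaves $S$.

By Descent no incumbent recurs, so there are fewer than $|S|$ moves. By Economy there are at most $4|S|$ probes, each charged at most $(d+|F|)m_k$, so the call does not time out. Therefore no feasible neighbor of $X_k^*$ has a smaller value of $\hat g_k$. These neighbors lie in $F$, so none has a smaller value of $g$. □

We now prove the main theorem.

**THEOREM 4.2.** *Let Assumptions 1–3 hold. For every neighborhood $N$ and every $x_0\in\mathbb X$, safeguarded R-SPLINE satisfies $\Pr\{X_k^*\notin\mathbb M^*(N)\text{ i.o.}\}=0$.*

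PROOF. Take $S=S(x_0,\delta)$. Iteration $k$ starts outside $S$ only if $X_{k-1}^*\notin S$ and $\hat g_k(X_{k-1}^*)\le\hat g_k(x_0)$. Since $X_{k-1}^*$ is independent of $\hat g_k$, this event has probability
$$\sum_{y\in\mathbb X\setminus S}\Pr\{X_{k-1}^*=y\}\,\Pr\{\hat g_k(y)\le\hat g_k(x_0)\}\le q_k.$$
By the Borel–Cantelli lemma, wp1 all late iterations start in $S$. The other two hypotheses of Lemma 4.1 also hold for all large $k$, wp1, and the conclusion follows. □

Lemma 4.1 also shows what remains true without the safeguard and without Assumption 2.

**THEOREM 4.3.** *Let Assumptions 1 and 3 hold. For unmodified R-SPLINE, wp1 either $\|X_k^*\|\to\infty$ or $X_k^*\in\mathbb M^*(N)$ for all large $k$. In particular, the second alternative holds wp1 when $\mathbb X$ is finite.*

PROOF. Fix one finite set $S(x,\delta)$ for each of the countably many $x\in\mathbb X$. On an event of probability one, each of these sets satisfies the ranking and budget hypotheses of Lemma 4.1 for all large $k$. If $\|X_k^*\|\not\to\infty$, some $x$ is returned infinitely often, so arbitrarily late iterations start in $S=S(x,\delta)$. A late enough one ends in $S\cap\mathbb M^*(N)$, and then the next iteration also starts in $S$. Induction completes the proof. □

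Finally, we recover the rate in Theorem 5.5(ii) of WPS. The tail hypothesis below is the consequence of a large-deviation principle that their proof uses.

**THEOREM 4.4.** *Let $\mathbb X$ be finite and let Assumption 3 hold. Suppose that for each $x\in\mathbb X$ and $\epsilon>0$ there is an $\eta>0$ with $\Pr\{|\hat g_k(x)-g(x)|\ge\epsilon\}=O(e^{-\eta m_k})$. Then either version of R-SPLINE satisfies $\Pr\{X_k^*\notin\mathbb M^*(N)\}=O(e^{-\beta m_k})$ for some $\beta>0$.*

PROOF. Apply Lemma 4.1 with $S=F=\mathbb X$. For large $k$, failure requires a misranked pair $x,y$ with $g(x)<g(y)$, and hence an error of at least $(g(y)-g(x))/2$ at $x$ or at $y$. Sum over the finitely many pairs. □

## 5. COUNTEREXAMPLES

All four examples have $d=1$, so a simplex probe at $u$ examines $\{u-1,u\}$ or $\{u,u+1\}$. Each satisfies consistency, fresh sampling, and Assumption 1. Except in Example 5.3, we take
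$$\mathbb X=\{0,1,2,\dots\},\quad g(x)=x,\quad N(0)=\{-1,0,1\},\quad x_0=0,\quad m_k=k,\quad b_k=k^2.$$
Then Assumption 3 holds and $\mathbb M^*(N)=\{0\}$.

*Example 5.1 (No safeguard).* Let $\hat g_k=g$, except that $\hat g_k(k-1)=k-4$ and $\hat g_k(k)=k-5$. For $k\ge x+6$, every $y>x$ has $\hat g_k(y)>\hat g_k(x)$. So Assumption 2 holds for every $\delta$, with $q_k=0$ for large $k$.

Suppose iteration $k$ starts at $k-1$. Within distance 2 of this point only $k$ is better, and within distance 2 of $k$ nothing is better. The first probe of a line search therefore never moves, and a simplex or neighborhood probe moves the incumbent to $k$. By induction, unmodified R-SPLINE returns $X_k^*=k$ for every $k$. This refutes Theorem 5.4 of WPS as printed.

*Example 5.2 (A bound that depends on $y$).* Let $\hat g_k=g$, except that $\hat g_k(k-1)=-1$ and $\hat g_k(k)=-2$. Each fixed pair of points is ranked correctly for all large $k$, so Assumption 2 holds if $q_k$ may depend on $y$. The safeguard accepts the warm start $k-1$, and its neighbor $k$ is the only better point. Hence safeguarded R-SPLINE returns $X_k^*=k$ for every $k$.

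*Example 5.3 (A small budget).* Let $\mathbb X=\{-10\}\cup\{-1,0,\dots,4\}\cup\{10,13\}$, with $g$ equal to $2$, $1$, and $0$ on the three parts, respectively. Take $N(0)=\{0,\pm2,\pm4,10\}$, $x_0=-10$, $m_k=2k$, $b_k=k$, and
$$\hat g_k(x)=g(x)+\frac{(-1)^k}{3k}\bigl(\mathbf 1\{x=0\}-\mathbf 1\{x=3\}\bigr).$$
Assumption 2 holds with $\delta=1/2$ and $q_k=0$, and $b_k\to\infty$. Since $b_k<m_k$, each iteration consists of one simplex probe and one neighborhood probe. The safeguard never rejects a warm start.

The first iteration returns $0$. For even $k$, the two probes move the incumbent from $0$ to $\pm1$ and then to $3$. For odd $k\ge3$, they move it from $3$ to $2$ or $4$ and then to $0$. Neither $0$ nor $3$ is a local minimizer, because they have the better neighbors $10$ and $13$, respectively.

*Example 5.4 (Random level sets).* Lemma 5.3 of WPS asserts that, under Assumptions 1 and 2, wp1 the set $\{y:\hat g_k(y)\le\hat g_k(x)\}$ is eventually contained in $S(x,\delta)$. Let the variables $U_k$ be independent and uniform on $\{k+1,\dots,k+k^2\}$, and let $\hat g_k=g$ except that $\hat g_k(U_k)=-1$. Assumption 2 holds with $q_k=k^{-2}$. Yet for every $k>x+\delta$, the point $U_k$ lies in the random level set and outside $S(x,\delta)$. The lemma therefore fails on this problem, while Theorem 4.2 applies to it.

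## 6. SUMMARY AND CONCLUDING REMARKS

Under Assumptions 1–3, safeguarded R-SPLINE eventually returns only local minimizers, wp1. A late iteration that starts in a finite level set stays there and ends at a local minimizer. Independence of the warm start from the current sample ensures that late iterations do start there. Three further points are worth noting.

(i) Assumption 2 is used only at $x=x_0$.

(ii) Assumption 3 and Economy serve only to exclude a time-out. If one grants, as the original proof does, that SPLINE returns a local minimizer of $\hat g_k$, then both can be deleted from the argument.

(iii) The interpolation and its gradient enter only through Descent, Locality, and Economy. Any search routine with these properties, and with a bounded number of evaluations per probe, can replace SPLINE after the constant in Lemma 4.1 is adjusted.

## REFERENCES

Cooper, K., Hunter, S. R., and Nagaraj, K. 2020. Biobjective simulation optimization on integer lattices using the epsilon-constraint method in a retrospective approximation framework. *INFORMS J. Comput. 32*, 4, 1080–1100.

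Hong, L. J. and Nelson, B. L. 2006. Discrete optimization via simulation using COMPASS. *Oper. Res. 54*, 1, 115–129.

Kleywegt, A. J., Shapiro, A., and Homem-de-Mello, T. 2002. The sample average approximation method for stochastic discrete optimization. *SIAM J. Optim. 12*, 2, 479–502.

Nagaraj, K. and Pasupathy, R. 2013. R-SPLINE for local integer-ordered simulation optimization problems with stochastic constraints. In *Proceedings of the Winter Simulation Conference*. IEEE.

Ragavan, P. K., Hunter, S. R., Pasupathy, R., and Taaffe, M. R. 2022. Adaptive sampling line search for local stochastic optimization with integer variables. *Math. Program. 196*, 775–804.

Wang, H., Pasupathy, R., and Schmeiser, B. W. 2013. Integer-ordered simulation optimization using R-SPLINE: Retrospective search with piecewise-linear interpolation and neighborhood enumeration. *ACM Trans. Model. Comput. Simul. 23*, 3, Article 17.
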